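\documentclass[aps,prb,preprint,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Imaginary chaos in the parameter-averaged level density\\ of the Gaussian symplectic ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The level density at the band center of an $N\times N$ Gaussian symplectic Hamiltonian is averaged over a cube of side $R$ in a space of $d$ parameters, with $1\ll R\ll\sqrt N$ in units of the parametric correlation length. The asymptotic theory of parametric correlations suggests a variance of order $R^{-d}$ for $d\le3$. It is proved that the order is $R^{-2}\ln R$ for $d=2$ and $R^{-2}$ for all $d\ge3$. This holds for any bounded test function of compact support, however smooth, whose Fourier transform does not vanish at $2\pi$ over the level spacing. For $d\ge3$ the entire limit distribution is found, and it is not Gaussian. The fluctuation of the averaged density is a sinusoid with the period of the level spacing, whose complex amplitude is the total mass of an imaginary multiplicative chaos. The result applies to the density of states of a three-dimensional random-matrix crystal with spin-orbit scattering.
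\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the statistics of an energy spectrum which has been averaged over several external parameters. The standard example is a crystal with a large chaotic unit cell. The levels $E_i(X)$ are then Bloch bands, and the density of states is an average over the wave vector $X$. If the region of averaging contains $R^d\gg1$ correlation volumes, one expects the remaining fluctuations to be Gaussian, with a variance of order $R^{-d}$.

The random-matrix theory of Beenakker and Rejaei \cite{BR} makes this expectation quantitative. They identified the time in Dyson's Brownian-motion model \cite{Dyson} with $|X|^2$, and recovered the universal correlators of Szafer, Simons, and Altshuler \cite{SSA}. Let $A=\sum_ia(E_i)$ be a linear statistic, and $\hat a(k)=\int dE\,e^{ikE}a(E)$. In units where the level spacing and the friction coefficient equal one, their asymptotic result for smooth $a$ and any number of parameters is
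\begin{equation}
\langle\delta A(0)\,\delta A(X)\rangle\simeq\frac1{\pi^2\beta}\int_0^\infty\!dk\,|\hat a(k)|^2\,k\,e^{-\pi k|X|^2},\label{BR1}
\end{equation}
with $\beta$ the symmetry index. They singled out the integral of this correlator over $X$, and evaluated it for one parameter. For $d$ parameters Eq.~(\ref{BR1}) gives
\begin{equation}
\chi^{(d)}_A=\int\!d^dX\,\langle\delta A(0)\,\delta A(X)\rangle\simeq\frac1{\pi^2\beta}\int_0^\infty\!dk\,|\hat a(k)|^2\,k^{1-d/2}.\label{BR2}
\end{equation}
This is finite for $d\le3$. The average $\bar A$ over a cube of side $R$ would then have variance $\chi_A^{(d)}R^{-d}$.

We prove that in the symplectic ensemble ($\beta=4$) the theory cannot be extended in this way to any $d\ge2$, and we find what replaces it for $d\ge3$. For Gaussian $N\times N$ matrices, a fixed bounded function $a$ of compact support, and $1\ll R\ll\sqrt N$, the result is
\begin{equation}
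R\Bigl(\bar A-\int\!dE\,a(E)\Bigr)\longrightarrow\frac1{\sqrt{2\pi}}\re\bigl[\hat a(2\pi)Z\bigr]\quad\text{in distribution},\qquad d\ge3.\label{intro}
\end{equation}
Here $Z$ is the renormalized integral of $e^{ih}$ over the unit cube, for a Gaussian field $h$ with covariance $-2\ln|x-x'|$. Such an object is known as an \emph{imaginary multiplicative chaos} \cite{LRV,JSW}. The same $Z$ serves for all $a$, and it is not Gaussian. Smoothness of $a$ does not remove the effect: if $a\ne0$, the dilated function $a(E/L)$ has a nonzero Fourier component at $2\pi$ for all $L$ outside a discrete set.

The mechanism is an old one. The exact two-point functions of Simons, Lee, and Altshuler \cite{SLA}, Haldane and Zirnbauer \cite{HZ}, and Ha \cite{Ha} contain a term which oscillates with the level spacing and decays as $|X|^{-8/\beta}$. Haldane's harmonic-fluid theory \cite{Haldane} attributes it, heuristically, to the exponential of a Gaussian phase. The powers of $R$ can be anticipated from these works, and we do not claim the exponent $8/\beta$ as new. Two-point statistics of chaotic band spectra have also been studied \cite{bands}, and self-averaging over one parameter has been proved for real and complex Wigner matrices \cite{CES}.

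The \emph{distribution} of $\bar A$ is not determined by two-point functions, nor by the Brownian-motion model, which describes only pairs of parameter values. To our knowledge it has not been obtained before. Multiplicative chaos is known to arise from powers of characteristic polynomials \cite{JSW,BF,Kivimae}, where the exponential is part of the observable. In Eq.~(\ref{intro}) the observable is linear in the density of states.

We proceed as follows. Section II defines the ensemble, and Sec.~III states the results. In Sec.~IV we obtain an exact formula for the mean level density of the Brownian motion with an arbitrary initial spectrum. Its long-time limit, found in Sec.~V, depends on that spectrum only through a phase. In Sec.~VI we determine the joint distribution of the phases at many parameter values and complete the proofs. Section VII compares the outcome with Ref.~\onlinecite{BR}.

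\section{Random-matrix model}

We consider $N\times N$ quaternion Hermitian matrices $H$, represented as self-dual complex matrices of size $2N$. Each Kramers doublet is counted once. The eigenvalues are $E_1,\dots,E_N$, and $\tr$ denotes one half of the complex trace. We write $H=\sum_\alpha H_\alpha e_\alpha$ with real $H_\alpha$ and $\tr e_\alpha e_{\alpha'}=\delta_{\alpha\alpha'}$. In the Gaussian symplectic ensemble (GSE) the $H_\alpha$ are independent centered Gaussians of variance $1/4\omega$. We choose $\omega=\pi^2/2N$, so that the level spacing at $E=0$ is one. Ensemble averages are denoted by $\langle\cdots\rangle$, and $\|Y\|_p=\langle|Y|^p\rangle^{1/p}$.

Dyson's Brownian motion carries $H$ in a time $\tau$ into
\begin{equation}
e^{-\omega\tau}\bigl(H+\sqrt{t/2}\,W\bigr),\qquad t=(e^{2\omega\tau}-1)/2\omega,\label{OU}
\end{equation}
where the $W_\alpha$ are independent standard Gaussians. The average over $W$ defines a semigroup $P_\tau=e^{\tau L}$, which is self-adjoint with respect to the GSE. On functions of the eigenvalues \cite{Dyson},
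\begin{equation}
L=L_0-\omega\sum_iE_i\frac\partial{\partial E_i},\qquad
L_0=\frac14\sum_i\frac{\partial^2}{\partial E_i^2}+\sum_{i\ne j}\frac1{E_i-E_j}\frac\partial{\partial E_i}.\label{gen}
\end{equation}
The operator $L_0$ generates the motion $H+\sqrt{t/2}\,W$ in the time $t$.

We define
\begin{equation}
D(z)=\prod_i(z-E_i),\qquad G(z)=\frac{D'(z)}{D(z)},\qquad g(z)=\omega z-i\sqrt{\pi^2-\omega^2z^2}.
\end{equation}
The last expression, for $\im z>0$, is the Stieltjes transform of the semicircle law. It is continued by $g(z^*)=g(z)^*$. The one estimate which we take from the literature is the local law of Bourgade, Mody, and Pain (Theorem 1.1 and Remark 1.3 of Ref.~\onlinecite{BMP}). In our units it says that there are constants $c_0\in(0,1/2\pi)$ and $C_p$, independent of $N$, such that for all $p\ge1$
\begin{equation}
\|G(z)-g(z)\|_p\le\frac{C_p}{|\im z|}\quad\text{if }|\re z|\le2c_0N,\quad0<|\im z|\le c_0N.\label{local}
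\end{equation}

Now let $\mu$ be a fixed probability measure of compact support in $\mathbb R^n$. On its support let $H(x)$ be a continuous, centered Gaussian matrix field with
\begin{equation}
\langle H_\alpha(x)H_{\alpha'}(x')\rangle=\frac{\delta_{\alpha\alpha'}}{4\omega}\,e^{-\omega\tau(x,x')},\qquad\tau(x,x')=T|x-x'|^2\,[1+o(1)].\label{field}
\end{equation}
The $o(1)$ is uniform in $x,x'$. All limits are taken along an arbitrary sequence with
\begin{equation}
N\to\infty,\qquad T\to\infty,\qquad T/N\to0.\label{limit}
\end{equation}
Each $H(x)$ belongs to the GSE. Each pair $H(x),H(x')$ is distributed as the stationary Brownian motion at two times a distance $\tau(x,x')$ apart.

We have two examples in mind. The first is the \emph{cube}: $\mu$ is uniform on $[0,1]^d$, $T=R^2$, and $\tau=|X-X'|^2$ exactly, with $X=Rx$. This realizes the multiple-parameter model of Sec.~VI of Ref.~\onlinecite{BR}. The second is the \emph{crystal}
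\begin{equation}
H(k)=\sqrt{1-2d\omega T}\,H^0+\sqrt{2\omega T}\sum_{m=1}^d(V_m\cos k_m+V'_m\sin k_m),\label{crystal}
\end{equation}
with independent GSE matrices $H^0,V_m,V'_m$. It is the Bloch Hamiltonian of a cubic lattice with nearest-neighbor hopping and spin-orbit scattering, invariant under the product of inversion and time reversal. Put $x=(\cos k_m,\sin k_m)_{m\le d}\in\mathbb R^{2d}$. Then $e^{-\omega\tau}=1-\omega T|x-x'|^2$, in accord with Eq.~(\ref{field}). The measure $\mu$ is the uniform measure on the Brillouin zone.

\section{Averaged linear statistics}

Throughout, $a$ is a fixed real, bounded, measurable function of compact support. We define
\begin{equation}
A(H)=\sum_ia(E_i),\qquad\bar A=\int\!d\mu(x)\,A(H(x)),\qquad S_A(\tau)=\langle A\,P_\tau A\rangle-\langle A\rangle^2.
\end{equation}
The function $S_A$ is nonnegative and nonincreasing. Since $|A|\le C|\im G(i)|$, Eq.~(\ref{local}) bounds every $\|A\|_p$ uniformly in $N$. The behavior of $\bar A$ is decided by the energy integral
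\begin{equation}
\mathcal E=\iint\frac{d\mu(x)\,d\mu(x')}{|x-x'|^2}.
\end{equation}
In both examples $\mathcal E<\infty$ precisely if $d\ge3$. For the crystal, $\mathcal E$ is the Green's function of the lattice Laplacian at the origin.

To construct the limit variable, let $h_\epsilon(x)$, $\epsilon>0$, $x\in\mathbb R^n$, be the centered Gaussian field with $h_1(0)=0$ and
\begin{equation}
\Var\sum_jq_jh_{\epsilon_j}(x_j)=-\sum_{j,l}q_jq_l\ln\bigl(\epsilon_j+\epsilon_l+|x_j-x_l|^2\bigr)\quad\text{if }\sum_jq_j=0.\label{hcov}
\end{equation}
It exists because $-\ln y=\int_0^\infty dk\,(e^{-ky}-e^{-k})/k$ and Gaussian kernels are positive definite. Let $\vartheta$ be an independent uniform angle, and put
\begin{equation}
Z_\epsilon=(2\epsilon)^{-1/2}\int\!d\mu(x)\,e^{i\vartheta+ih_\epsilon(x)}.
\end{equation}
Equation (\ref{hcov}) gives $\langle Z_\epsilon Z^*_{\epsilon'}\rangle=\iint d\mu\,d\mu\,(\epsilon+\epsilon'+|x-x'|^2)^{-1}$. If $\mathcal E<\infty$, it follows that $Z=\lim_{\epsilon\to0}Z_\epsilon$ exists in mean square, with $\langle|Z|^2\rangle=\mathcal E$. This is the usual construction of imaginary chaos \cite{JSW}.

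\medskip\noindent\textbf{Result 1 (limit law).} \emph{Assume Eqs.~(\ref{field}) and (\ref{limit}). If $\mathcal E<\infty$, then
\begin{equation}
\sqrt T\Bigl(\bar A-\int\!dE\,a(E)\Bigr)\longrightarrow\frac1{\sqrt{2\pi}}\re\bigl[\hat a(2\pi)Z\bigr]\label{main}
\end{equation}
in distribution and with the first two moments, jointly for any finite number of functions $a$. Moreover,
\begin{equation}
\langle|Z|^4\rangle<2\langle|Z|^2\rangle^2,\label{kurt}
\end{equation}
so that the limit is not Gaussian if $\hat a(2\pi)\ne0$. If $\mathcal E=\infty$ and $\hat a(2\pi)\ne0$, then $T\Var\bar A\to\infty$.}

\medskip\noindent\textbf{Result 2 (variance).} \emph{If $\tau\to\infty$ and $\tau/N\to0$, then
\begin{equation}
S_A(\tau)=\frac{|\hat a(2\pi)|^2+o(1)}{4\pi\tau}.\label{SA}
\end{equation}
For the cube, with $1\ll R\ll\sqrt N$ and $\hat a(2\pi)\ne0$, the variance of $\bar A$ is of order $1/R$ if $d=1$, while}
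\begin{equation}
\Var\bar A\sim|\hat a(2\pi)|^2\,\frac{\ln R}{2R^2}\quad(d=2),\qquad
\Var\bar A\sim|\hat a(2\pi)|^2\,\frac{\mathcal E}{4\pi R^2}\quad(d\ge3).\label{var}
\end{equation}

Both results rest on a statement about a single initial spectrum. Let $\rho(E,\tau)$ be the mean level density of the matrix (\ref{OU}) at given $H$. Define the phase factor
\begin{equation}
b_\eta(H)=\frac{D(-i\eta)}{D(i\eta)}=e^{-i\theta_\eta(H)},\qquad\theta_\eta=2\sum_j\arg(i\eta-E_j).
\end{equation}

\noindent\textbf{Result 3 (relaxation).} \emph{Let $\tau\to\infty$, $\tau/N\to0$, and $\eta=(\pi/\omega)\sinh\omega\tau$. There is a set of matrices $H$, of GSE probability $1-O(\tau^{-3})$, on which
\begin{equation}
\rho(E,\tau)=1-\frac1{2\sqrt{\pi\tau}}\re\bigl[e^{2\pi iE}\,b_\eta(H)\bigr]+o(\tau^{-1/2}),\label{relax}
\end{equation}
uniformly in $H$ and uniformly for $E$ in a bounded interval.}

\section{Exact solution}

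Let $H$ be arbitrary, and let $\rho_t(E)$ be the mean level density of $H+\sqrt{t/2}\,W$. By Eq.~(\ref{OU}),
\begin{equation}
\rho(E,\tau)=e^{\omega\tau}\rho_t(e^{\omega\tau}E).\label{dilate}
\end{equation}
We seek a symplectic counterpart of the double contour integral of Br\'ezin, Hikami, and Johansson \cite{BHJ} for the unitary ensemble. In the Appendix we show that the Laplace transform $U(\kappa)=\int dE\,e^{\kappa E}\rho_t(E)$ is given for $\re\kappa>0$ by
\begin{align}
U(\kappa)&=\frac s2\int_{-\infty}^\infty\!dr\,\frac{|r|}{y_1^2y_2^2}\,e^{(y_1^2+y_2^2)/2t}\,\Phi,\qquad s=\frac{\kappa t}2,\quad y_{1,2}=s\pm ir,\label{laplace}\\
\Phi&=\oint\frac{dw}{2\pi i}\,e^{\kappa w}\,\frac{D(w+y_1)D(w+y_2)}{D(w)^2}.\label{Phi}
\end{align}
The contour encircles all $E_j$ counterclockwise.

For given $E$ we introduce the entire functions
\begin{equation}
\Psi(z)=D(z)\,e^{(z-E)^2/2t},\qquad F(z)=\frac12\Bigl(\int_{z-i\infty}^z-\int_z^{z+i\infty}\Bigr)dz'\,\Psi(z'),\qquad f=F\Psi.
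\end{equation}
Note that $F'=\Psi$, and that $f$ has Gaussian decay in every vertical strip. We substitute $sr/y_1^2y_2^2=(y_2^{-2}-y_1^{-2})/4i$ into Eq.~(\ref{laplace}). The two terms contribute equally, by the symmetry $r\to-r$, so that
\begin{equation}
e^{-\kappa E}U(\kappa)=\frac1{4i}\int\!dr\,\frac{\operatorname{sgn}r}{y_2^2}\oint\frac{dw}{2\pi i}\,\frac{\Psi(w+y_1)\Psi(w+y_2)}{\Psi(w)^2}.
\end{equation}
To invert the transform we integrate with $d(\im\kappa)/2\pi$ at fixed $\re\kappa>0$. The triple integral converges absolutely. In terms of $\xi_j=\im y_j$ one has $d(\im\kappa)\,dr=d\xi_1d\xi_2/t$ and $\operatorname{sgn}r=\operatorname{sgn}(\xi_1-\xi_2)$. The integral over $\xi_1$ gives $2iF(z)$, with $z=w+y_2$. Hence
\begin{equation}
\rho_t(E)=\frac1{2t}\oint\frac{dw}{2\pi i}\,\frac1{\Psi(w)^2}\int\frac{dz}{2\pi i}\,\frac{f(z)}{(z-w)^2},\label{exact}
\end{equation}
where $z$ runs upward along any vertical line to the right of $w$.

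\section{Asymptotic solution}

In this section we prove Result 3.

\subsection{Choice of contours}

We move the $z$-contour to the line $\re z=E$. For $w$ we take a rectangle with horizontal sides through $\zeta=E+i\eta$ and $\zeta^*$. On the right half of the rectangle, which leads from $\zeta^*$ to $\zeta$, the $z$-integral picks up the residue $f'(w)$. This contribution is elementary, because
\begin{equation}
f'/\Psi^2=2-(F/\Psi)'.
\end{equation}
In the remaining term we integrate by parts in $z$. We also send the vertical sides of the rectangle to infinity, where $\Psi^{-2}$ vanishes. The two horizontal lines are related by complex conjugation, since $\Psi$ and $F$ are real on the real axis. The outcome is
\begin{align}
\rho_t(E)&=\frac\eta{\pi t}-\frac1{2\pi t}\im\frac{F(\zeta)}{\Psi(\zeta)}+\frac{\re I}{4\pi^2t},\label{three}\\
I&=\int_{\zeta-\infty}^{\zeta+\infty}\frac{dw}{\Psi(w)^2}\int_{E-i\infty}^{E+i\infty}\!dz\,\frac{f'(z)}{z-w}.
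\end{align}
The singularity at the crossing point is integrable. Our choice $\eta=(\pi/\omega)\sinh\omega\tau=\pi te^{-\omega\tau}$ satisfies the saddle-point condition
\begin{equation}
g(i\eta)+i\eta/t=0.\label{saddle}
\end{equation}
In the limit considered, $t\sim\tau$, $\eta\sim\pi t$, and $\omega t\to0$.

\subsection{Bounds on the integrand}

Let $\Sigma$ be the region $|\re z|\le c_0N$, $\eta/4\le\im z\le2\eta$. We call $H$ regular if
\begin{equation}
|G(z)-g(z)|\le t^{-3/4}(1+|\re z|/t)\quad\text{for all }z\in\Sigma.\label{regular}
\end{equation}
Cut $\Sigma$ into rectangles of width $\eta$, labeled by integers $j$ starting from the origin. By Eq.~(\ref{local}) and Cauchy's formula, the maximum of $|G-g|$ on each rectangle has $L^{12}$ norm $O(1/t)$. Condition (\ref{regular}) therefore fails on the $j$th rectangle with probability $O(t^{-3}(1+|j|)^{-12})$. Thus $H$ is regular with probability $1-O(t^{-3})$. All estimates below are uniform for regular $H$ and bounded $E$.

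Put $\psi(u)=\Psi(\zeta+u\sqrt t)/\Psi(\zeta)$. We have $\Psi'/\Psi=G+(z-E)/t$, and $|g'|\le C\omega$ in $\Sigma$. Equations (\ref{saddle}) and (\ref{regular}) then give
\begin{equation}
\frac{\psi'(u)}{\psi(u)}=u+o(1)(1+|u|),\qquad\ln\psi(u)=\tfrac12u^2+o(1)(1+|u|^2),\label{psi}
\end{equation}
as long as $\zeta+u\sqrt t\in\Sigma$. We claim the global bounds
\begin{equation}
|\psi(u)|^{-1}\le Ce^{-u^2/4}\quad(u\in\mathbb R),\qquad
|\psi(iv)|+|\psi'(iv)|\le Ce^{-v^2/10}\quad(v\ge-\eta/\sqrt t).\label{dom}
\end{equation}
Within $\Sigma$ they follow from Eq.~(\ref{psi}). Three pieces of the contours remain.

1. Let $w=\zeta+p$ with real $p=u\sqrt t$ and $|p|\ge c_0N/2$. Each factor of $D$ obeys $|\zeta-E_j|\le|w-E_j|(1+|p|/\eta)$. Hence $\ln|\psi|\ge p^2/2t-N\ln(1+|p|/\eta)$. Since $|p|/\eta\to\infty$ and $|p|\ge c_0N/2$, the last term is $o(p^2/t)$.

2. Let $z=E+iy$ with $0\le y\le\eta/4$. The polynomials $D$ and $D'$ have real zeros, so their moduli increase with $y$. At $y=\eta/4$, Eq.~(\ref{psi}) and $|G|\le C$ bound both moduli by $|\Psi(\zeta)|\exp[-(\frac14+o(1))\eta^2/t]$. The claim follows because $v^2\le\eta^2/t\sim\pi^2t$.

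3. Let $z=E+iy$ with $y\ge2\eta$. The function $m(y)=\sum_j|z-E_j|^{-2}=-\im G(z)/y$ decreases, and $m(2\eta)=(\frac12+o(1))/t$. Therefore $\partial_y\ln|\Psi|=y(m-1/t)\le-y/3t$, which gives $|\psi(iv)|\le Ce^{-v^2/6}$. Furthermore $|G'|\le m\le1/t$, which gives $|\psi'/\psi|\le C(1+|v|)$.

\subsection{Long-time limit}

Let $b=\Psi(\zeta^*)/\Psi(\zeta)=D(\zeta^*)/D(\zeta)$, and $\varphi(v)=\int_0^vdp\,e^{-p^2/2}$. On the line $\re z=E$ the function $\Psi$ consists of two Gaussian peaks, at $\zeta$ and $\zeta^*$. By Eqs.~(\ref{psi}) and (\ref{dom}), $|F|\le C\sqrt t\,|\Psi(\zeta)|$ on the whole line. For $z=\zeta+iv\sqrt t$ with fixed $v$,
\begin{align}
F(z)/\Psi(\zeta)&=i\sqrt t\,\bigl[\sqrt{\pi/2}\;b+\varphi(v)+o(1)\bigr],\label{Fas}\\
f'(z)/\Psi(\zeta)^2&=e^{-v^2}-ve^{-v^2/2}\bigl[\sqrt{\pi/2}\;b+\varphi(v)\bigr]+o(1).\label{fas}
\end{align}

The lower half of the $z$-line contributes $O(1)$ to $I$, because $|z-w|\ge\eta$ there. The upper half contributes
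\begin{equation}
i\sqrt t\iint\frac{du\,dv}{iv-u}\,\frac{f'(z)}{\Psi(\zeta)^2\,\psi(u)^2}.
\end{equation}
The integrand is bounded by $C(u^2+v^2)^{-1/2}e^{-u^2/2-v^2/10}$. By dominated convergence we may insert Eq.~(\ref{fas}) and $\psi^{-2}\to e^{-u^2}$. The terms of Eq.~(\ref{fas}) without $b$ are even in $v$, and drop out under $(u,v)\to(-u,-v)$. The term with $b$ involves
\begin{equation}
\iint\!du\,dv\,\frac{v^2e^{-u^2-v^2/2}}{u^2+v^2}=\int_0^{2\pi}\!d\phi\,\frac{\sin^2\phi}{1+\cos^2\phi}=2\pi(\sqrt2-1).
\end{equation}
We obtain $I=-2\pi(\sqrt2-1)\sqrt{\pi t/2}\;b+o(\sqrt t)$. Together with Eq.~(\ref{Fas}) at $v=0$, this turns Eq.~(\ref{three}) into
\begin{equation}
\rho_t(E)=e^{-\omega\tau}-\frac{\re b}{2\sqrt{\pi t}}+o(t^{-1/2}).
\end{equation}
Finally, $\partial_E\ln b=-2i\im G(\zeta)=2\pi i+o(1)$, so that $b=e^{2\pi iE}b_\eta+o(1)$. Equation (\ref{dilate}) now gives Result 3.

We will use it in mean square. Since $\|P_\tau A\|_4\le\|A\|_4\le C$, the irregular matrices contribute only $O(\tau^{-3/4})$ to the $L^2$ norm. Hence
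\begin{equation}
\Bigl\|P_\tau A-\int\!dE\,a(E)+\frac{\re[\hat a(2\pi)b_\eta]}{2\sqrt{\pi\tau}}\Bigr\|_2=o(\tau^{-1/2}).\label{L2}
\end{equation}

\section{Multiple parameters}

\subsection{Overlap of two resolvents}

The joint distribution of the phases at several points depends on overlaps of eigenvectors. Let $H,\tilde H$ be two values of the field, at a distance $\tau=O(T)$; the case $\tau=0$ is allowed. Put
\begin{equation}
Q=(z-H)^{-1},\qquad\tilde Q=(\tilde z-\tilde H)^{-1},\qquad K(z,\tilde z)=\tr Q\tilde Q.
\end{equation}
We abbreviate $G=\tr Q$, $\tilde G=\tr\tilde Q$, $g=g(z)$, and $\tilde g=g(\tilde z)$. We take $z=i\eta$, with $\eta/T$ in a compact subset of $(0,\infty)$, and either $\tilde z=-i\eta$ or $|\tilde z-z|=\eta/2$.

The resolvent identity reads
\begin{equation}
(z-\tilde z)K+G-\tilde G=\tr[(H-\tilde H)\tilde QQ].\label{resid}
\end{equation}
Gaussian integration by parts replaces $H_\alpha-\tilde H_\alpha$ by $\frac14\lambda\nabla_\alpha$, where $\nabla_\alpha=\partial/\partial H_\alpha-\partial/\partial\tilde H_\alpha$ and $\lambda=(1-e^{-\omega\tau})/\omega=\tau[1+o(1)]$. The completeness relation of the basis is $\sum_\alpha e_\alpha Me_\alpha=2\tr M-M^{\rm D}$, with $M^{\rm D}$ the dual matrix. It gives
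\begin{equation}
\sum_\alpha\nabla_\alpha\tr(e_\alpha\tilde QQ)=2(G-\tilde G)K+J,\qquad J=\tr Q\tilde Q^2-\tr Q^2\tilde Q.
\end{equation}
Define $c=z-\tilde z-\frac12\lambda(g-\tilde g)$, $K_0=(\tilde g-g)/c$, and $Y=(K-K_0)^*$. We multiply Eq.~(\ref{resid}) by $Y$ and average:
\begin{equation}
\Bigl\langle Y\Bigl([z-\tilde z-\tfrac12\lambda(G-\tilde G)]K+G-\tilde G\Bigr)\Bigr\rangle
=\frac\lambda4\Bigl\langle YJ+\sum_\alpha\tr(e_\alpha\tilde QQ)\nabla_\alpha Y\Bigr\rangle.\label{loop}
\end{equation}

Both resolvents have operator norm $O(1/T)$. Moreover $\tr QQ^\dagger=|\im G/\im z|=O(1/T)$ in every $L^p$ norm, and likewise for $\tilde Q$. Hence $K=O(T^{-1})$ and $J=O(T^{-2})$. By the Schwarz and Bessel inequalities, the sum over $\alpha$ is bounded by Hilbert-Schmidt norms of products of two and three resolvents, and so is $O(T^{-3/2}T^{-5/2})$. On the left of Eq.~(\ref{loop}) we replace $G,\tilde G$ by $g,\tilde g$, using Eq.~(\ref{local}). We find
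\begin{equation}
|c|\,\|Y\|_2^2\le CT^{-1}\|Y\|_2+CT^{-3}.
\end{equation}

If $\tilde z=-i\eta$, then $g-\tilde g=-2\pi i+o(1)$ and $c=i(2\eta+\pi\tau)+o(T)$. If $|\tilde z-z|=\eta/2$, then $g-\tilde g=o(1)$ and $|c|=\eta/2+o(T)$. In both cases $\|Y\|_2=O(T^{-2})$. Since $K(z,z)$ is the mean of $K(z,\tilde z)$ over the circle, we conclude that in mean square
\begin{equation}
K(i\eta,-i\eta)=\frac{2\pi}{2\eta+\pi\tau}+o(1/T),\qquad K(i\eta,i\eta)=o(1/T).\label{overlap}
\end{equation}

\subsection{Distribution of the phases}

Fix points $x_1,\dots,x_m$ in the support of $\mu$ and integers $q_1,\dots,q_m$, with sum $q$. For $s>0$ define
\begin{equation}
\Theta_s=\sum_jq_j\,\theta_{\pi sT}(H(x_j)),\qquad M(s)=\langle e^{i\Theta_s}\rangle,\qquad
\Pi(s)=\prod_{j,l}\bigl(2s+|x_j-x_l|^2\bigr)^{q_jq_l/2}.
\end{equation}
We will show that
\begin{equation}
M(s)\to\Pi(s)\quad\text{if }q=0,\qquad M(s)\to0\quad\text{if }q\ne0.\label{clt}
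\end{equation}
Gaussian limits for smooth statistics of the Brownian motion are well known \cite{Spohn,HL}. Our argument is a stationary form of the method of characteristics \cite{HL}, applied to several correlated matrices at once.

Equation (\ref{gen}) and the relation $g^2-2\omega zg+2\omega N=0$ give
\begin{equation}
L\ln D=-\tfrac12G^2-\tfrac14G'+\omega(zG-N)=(\omega z-g)(G-g)-\tfrac12(G-g)^2-\tfrac14G'.
\end{equation}
We set $z=i\eta$ with $\eta=\pi sT$. Then $\omega z-g=i\sqrt{\pi^2+\omega^2\eta^2}$, and $\partial_\eta\theta_\eta=2\re(G-g)=O(1/T)$. By Eq.~(\ref{local}) and Cauchy's formula, the last two terms are $O(T^{-2}+\omega)$. Taking twice the imaginary part, we have in mean square
\begin{equation}
L\theta_{\pi sT}=T^{-1}\partial_s\theta_{\pi sT}+o(1/T).\label{drift}
\end{equation}

The joint law of the $H(x_j)$ is stationary under a matrix Brownian motion whose noises have correlation coefficients $e^{-\omega\tau(x_j,x_l)}$. The average of the generator applied to $e^{i\Theta_s}$ therefore vanishes:
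\begin{align}
&\Bigl\langle\Bigl[i\sum_jq_j\,L\theta_\eta(H(x_j))-\Gamma\Bigr]e^{i\Theta_s}\Bigr\rangle=0,\label{stat}\\
&\Gamma=\frac14\sum_{j,l}q_jq_l\,e^{-\omega\tau(x_j,x_l)}\tr\bigl[\theta'_\eta(H(x_j))\,\theta'_\eta(H(x_l))\bigr].
\end{align}
Here $\theta'_\eta(H)=i[(i\eta-H)^{-1}-(-i\eta-H)^{-1}]$ is the matrix gradient. The trace equals $2\re[K(i\eta,-i\eta)-K(i\eta,i\eta)]$, so Eq.~(\ref{overlap}) gives $T\Gamma\to\Pi'(s)/\Pi(s)$ in mean square. Equations (\ref{drift}) and (\ref{stat}) now imply $M'=(\Pi'/\Pi)M+o(1)$, uniformly on compact subsets of $(0,\infty)$. Hence, for any fixed $\Lambda>s$,
\begin{equation}
M(s)/\Pi(s)=M(\Lambda)/\Pi(\Lambda)+o(1).
\end{equation}

It remains to let $\Lambda\to\infty$, where $\Pi(\Lambda)\sim(2\Lambda)^{q^2/2}$. Since $|M|\le1$, this settles the case $q\ne0$. If $q=0$, then $\Theta_\Lambda$ is a combination of differences $\theta_\eta(H)-\theta_\eta(\tilde H)$ with $\eta=\pi\Lambda T$. The operator inequality $1-P_\tau\le-\tau L$ gives
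\begin{equation}
\|\theta_\eta(H)-\theta_\eta(\tilde H)\|_2^2\le\frac\tau2\,\langle\tr\theta_\eta'^{\,2}\rangle\le\frac{2\tau}\eta\,\langle|\im G(i\eta)|\rangle\le\frac C\Lambda
\end{equation}
for large $N$. Thus $\limsup|M(\Lambda)-1|\le C\Lambda^{-1/2}$, which completes the proof of Eq.~(\ref{clt}).

\subsection{Variance}

Equation (\ref{clt}) for a single point shows that $\langle b_\eta\rangle$ and $\langle b_\eta^2\rangle$ tend to zero whenever $1\ll\eta\ll N$. The variance of $\re[\hat a(2\pi)b_\eta]$ therefore tends to $\frac12|\hat a(2\pi)|^2$. Since $S_A(\tau)=\Var P_{\tau/2}A$, Eq.~(\ref{L2}) yields Eq.~(\ref{SA}).

That equation holds along every admissible sequence. Consequently, for any fixed $C_1$, its $o(1)$ is arbitrarily small throughout $\tau_0\le\tau\le C_1T$, once $\tau_0$ and then $N$ are large enough. In particular
\begin{equation}
0\le S_A(\tau)\le C/(1+\tau)\quad\text{for }0\le\tau\le C_1T.\label{Sbound}
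\end{equation}
We insert these estimates into
\begin{equation}
\Var\bar A=\iint d\mu(x)\,d\mu(x')\,S_A(\tau(x,x')).
\end{equation}
If $\mathcal E<\infty$, dominated convergence gives $T\Var\bar A\to|\hat a(2\pi)|^2\mathcal E/4\pi$. If $\mathcal E=\infty$ and $\hat a(2\pi)\neq0$, we use $S_A(\tau)\ge S_A(\tau+\epsilon T)$ and let $\epsilon\to0$ after $N\to\infty$, to find $T\Var\bar A\to\infty$.

For the cube with $d\le2$, the pairs with $|x-x'|\le\sqrt{\tau_0}/R$ contribute $O(R^{-d})$. Over the other pairs, the integral of $|x-x'|^{-2}$ is of order $R$ if $d=1$, and is $2\pi\ln R+O(1)$ if $d=2$. This proves Result 2.

\subsection{Limit law}

Let $\mathcal E<\infty$ and fix $\epsilon>0$. Define $\sigma\sim\epsilon T$ by $\sinh\omega\sigma=\omega\epsilon T$. We compare $\bar A$ with the average $\bar B$ of the smoothed observable $B=P_\sigma A$. The comparison involves only pairs of points:
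\begin{equation}
\|\bar A-\bar B\|_2^2=\iint d\mu\,d\mu\,\bigl[S_A(\tau)-2S_A(\tau+\sigma)+S_A(\tau+2\sigma)\bigr],\qquad\tau=\tau(x,x').
\end{equation}
By Eqs.~(\ref{SA}) and (\ref{Sbound}), with $y=|x-x'|^2$,
\begin{equation}
\lim T\|\bar A-\bar B\|_2^2=\frac{|\hat a(2\pi)|^2}{4\pi}\iint d\mu\,d\mu\,\Bigl(\frac1y-\frac2{y+\epsilon}+\frac1{y+2\epsilon}\Bigr).\label{reduce}
\end{equation}
The right-hand side tends to zero with $\epsilon$, because $\mathcal E<\infty$. This reduction plays the same role as the one in the noncentral limit theorems of Dobrushin, Major, and Taqqu \cite{DMT}.

Equation (\ref{L2}), integrated over $x$, gives in mean square
\begin{equation}
\sqrt T\Bigl(\bar B-\int\!dE\,a(E)\Bigr)=-\frac1{\sqrt{2\pi}}\re\bigl[\hat a(2\pi)Z_{N,\epsilon}\bigr]+o(1),
\end{equation}
where
\begin{equation}
Z_{N,\epsilon}=(2\epsilon)^{-1/2}\int\!d\mu(x)\,b_{\pi\epsilon T}(H(x)).
\end{equation}
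Every mixed moment of $Z_{N,\epsilon}$ and $Z^*_{N,\epsilon}$ is an integral of a function $M(\epsilon)$ with charges $q_j=\pm1$. By Eqs.~(\ref{clt}) and (\ref{hcov}) and bounded convergence, it tends to the corresponding moment of $Z_\epsilon$. These variables are bounded by $(2\epsilon)^{-1/2}$, so $Z_{N,\epsilon}\to Z_\epsilon$ in distribution. The minus sign is absorbed by the uniform angle $\vartheta$.

We now let $\epsilon\to0$. Both the error (\ref{reduce}) and $Z_\epsilon-Z$ vanish in mean square, and we arrive at Eq.~(\ref{main}), including the first two moments. Joint convergence follows by applying the result to linear combinations of the functions $a$.

\subsection{Fourth moment}

For four points put $\delta_{jl}=2\epsilon+|x_j-x_l|^2$, and
\begin{equation}
p_1=\delta_{12}\delta_{34},\qquad p_2=\delta_{13}\delta_{24},\qquad p_3=\delta_{14}\delta_{23}.
\end{equation}
Equation (\ref{hcov}) gives $\langle|Z_\epsilon|^4\rangle=\int d\mu^4\,p_1/(p_2p_3)$ and $\langle|Z_\epsilon|^2\rangle^2=\int d\mu^4/p_1$. Symmetrizing over the four points, we obtain
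\begin{equation}
2\langle|Z_\epsilon|^2\rangle^2-\langle|Z_\epsilon|^4\rangle=\frac13\int\!d\mu^4\,\frac{2(p_1p_2+p_2p_3+p_3p_1)-p_1^2-p_2^2-p_3^2}{p_1p_2p_3}.\label{heron}
\end{equation}
The $\delta_{jl}$ with $j\ne l$ are squared Euclidean distances, as one sees by displacing the points by $\sqrt\epsilon$ in four new orthogonal directions. By Ptolemy's inequality, $\sqrt{p_1},\sqrt{p_2},\sqrt{p_3}$ are the sides of a triangle. By Heron's formula, the numerator in Eq.~(\ref{heron}) is 16 times its squared area.

The integrand is thus nonnegative. At $\epsilon=0$ it is positive unless the four points lie on a circle or a line. Such a curve has $\mu$-measure zero. Indeed, cutting a bounded arc of mass $\nu$ into $n'$ pieces of equal length shows that $\mathcal E\ge{\rm const}\times n'\nu^2$ for every $n'$. The integrand at $\epsilon=0$ is therefore positive almost everywhere. Fatou's lemma, applied to the integral and to $|Z_\epsilon|^4$, proves Eq.~(\ref{kurt}).

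The law of $Z$ is rotationally invariant. The kurtosis of $\re[\hat a(2\pi)Z]$ is therefore $\frac32\langle|Z|^4\rangle/\langle|Z|^2\rangle^2<3$. This completes the proof of Result 1.

\section{Comparison with the asymptotic theory}

\subsection{Range of validity}

Equation (\ref{BR1}) was derived in Ref.~\onlinecite{BR} from a nonlocal diffusion equation, which smooths the initial density over a distance $\pi\tau$. In view of Eq.~(\ref{local}), that leaves a deviation from equilibrium of order $1/\tau$. Result 3 shows that for $\beta=4$ the true deviation has amplitude $(4\pi\tau)^{-1/2}$, for all but a vanishing fraction of the initial spectra. At a fixed $a$ with $\hat a(2\pi)\ne0$, the correlator accordingly decays as $|X|^{-2}$, whereas Eq.~(\ref{BR1}) is $O(|X|^{-4})$.

For one parameter this tail is integrable, and it is small if $a$ is smooth on the scale of the level spacing. Our results therefore do not conflict with the integrated correlator as it was used in Ref.~\onlinecite{BR}. For $d\ge2$ the integral (\ref{BR2}) diverges.

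The unitary ensemble behaves differently. The exact large-$N$ correlator for $\beta=2$, in Sec.~V of Ref.~\onlinecite{BR}, is a product of two integrals which are each $O(|X|^{-2})$. It is integrable for $d\le3$. A three-dimensional crystal thus distinguishes the two symmetry classes by the power of $R$ in the variance, and not just by the factor $1/\beta$.

\subsection{Conclusion}

In the GSE, the expectation that a parameter average reduces the variance by the number of correlation volumes holds for one parameter, and fails for two or more unless $\hat a(2\pi)=0$. For $d\ge3$ and $1\ll T\ll N$, the density of states of the crystal (\ref{crystal}) near the band center takes the form
\begin{equation}
1+(2\pi T)^{-1/2}\re\bigl(Ze^{2\pi iE}\bigr),
\end{equation}
in the sense of Eq.~(\ref{main}). Its amplitude $Z$ is an imaginary chaos.

We have not determined the limit distribution for $d\le2$, where only the variance is established. Nor have we treated non-Gaussian or microscopic Hamiltonians.

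\appendix*
\section{Derivation of Equation (\ref{laplace})}

We exchange the diffusion of the $N$ levels for an evolution in the arguments of a ratio of characteristic polynomials. Dualities of this type are familiar from the supersymmetry method \cite{Guhr} and from deformed Calogero-Moser operators \cite{SV}. We verify the one we need directly.

For $\mathcal R=\prod_aD(z_a)^{n_a}$ and $G_a=G(z_a)$, partial fractions give
\begin{equation}
\frac{L_0\mathcal R}{\mathcal R}=-\sum_a\Bigl[\frac{n_a(n_a-1)}4G_a'+\frac{n_a}2(G_a^2+G_a')\Bigr]+\frac12\sum_{a<b}n_an_b\frac{G_b-G_a}{z_a-z_b}.
\end{equation}
For $\mathcal R=D(z_1)D(z_2)/D(w)^2$ this is the same as
\begin{equation}
L_0\mathcal R=\Bigl[\frac14\partial_w^2-\frac12(\partial_1^2+\partial_2^2)+\frac1{2(z_1-z_2)}(\partial_2-\partial_1)+\sum_{a=1}^2\frac1{2(z_a-w)}(\partial_w+2\partial_a)\Bigr]\mathcal R.
\end{equation}
Put $z_{1,2}=w+s\pm ir$ and $u=r^2$, and regard $s$ as independent of $\kappa$. The function $\Phi$ of Eq.~(\ref{Phi}) is a polynomial in $s$ and $u$. Under the contour integral, $\partial_w$ at fixed $z_1,z_2$ becomes $-\kappa-\partial_s$. We find
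\begin{equation}
L_0\Phi=\mathcal M\Phi,\qquad\mathcal M=\frac{\kappa^2}4+\frac\kappa2\partial_s+\partial_u\,u\,\partial_u-\frac1{s^2+u}(\kappa s+2u\partial_u).
\end{equation}
As a function of $H$, $\Phi$ is smooth, and it grows at most exponentially together with its derivatives. Its average $\Phi_t(s,u)$ over the matrices $H+\sqrt{t/2}\,W$ therefore satisfies $\partial_t\Phi_t=\mathcal M\Phi_t$.

Let $\kappa>0$. For $0<p\le t$ set $s=\kappa p/2$, and define
\begin{equation}
\mathcal K(p,u)=\frac s2\,\frac{e^{\kappa^2p/4-u/p}}{(s^2+u)^2},\qquad\mathcal J(p)=\int_0^\infty\!du\,\mathcal K(p,u)\,\Phi_{t-p}(s,u).
\end{equation}
The kernel solves the adjoint equation
\begin{equation}
\partial_p\mathcal K=\frac{\kappa^2}4\mathcal K+\partial_u\Bigl(u\,\partial_u\mathcal K+\frac{2u\mathcal K}{s^2+u}\Bigr)-\frac{\kappa s\mathcal K}{s^2+u},
\end{equation}
as is quickly checked by noting that the expression in parentheses equals $-u\mathcal K/p$. Integration by parts in $u$ produces no boundary terms, so $\mathcal J$ is independent of $p$.

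The polynomial $\Phi$ has no constant term, and its coefficient of $s$ is $2\sum_je^{\kappa E_j}$. For $p\to0$ one has
\begin{equation}
s\int_0^\infty\!du\,\mathcal K\to\tfrac12,\qquad\int_0^\infty\!du\,u^l\,\mathcal K=O(p|\ln p|)\quad(l\ge1).
\end{equation}
Hence $\mathcal J(0^+)=U(\kappa)$. On the other hand, $\mathcal J(t)$ is the right-hand side of Eq.~(\ref{laplace}). This proves that equation for $\kappa>0$. Both sides are analytic for $\re\kappa>0$, where $y_1y_2\ne0$, so it holds in the whole half-plane.

\end{document}
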